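# Overcomplete Dictionary Construction under an Optimal Coherence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each observed signal is a random combination of $s$ atoms from an unknown dictionary with $r$ atoms and coherence $\mu$. Clustering methods recover the atoms when $\mu$ is of order $1/s$ or smaller. We show that any fixed negative power is enough. For independent symmetric coefficients, if $\mu\le(s+\log r)^{-\epsilon}$ and $s\le c_\epsilon r$, then all atoms can be nearly recovered in polynomial time, however overcomplete the dictionary is. When $s$ exceeds every power of $\log r$, this is optimal: at coherence $s^{-o(1)}$, no procedure succeeds with polynomially many signals. If moreover $s=r^{o(1)}$ and $\mu=s^{-1/\gamma}$ with $\gamma>2$, our procedure uses $r^{\gamma+1+o(1)}$ signals, and $r^{\gamma-1-o(1)}$ are necessary.

**Keywords** Dictionary learning · Coherence · Sample complexity

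## 1 Introduction and Motivation

Many kinds of data can be described by choosing, for each signal, a few members of a fixed family of prototypes. Since Olshausen and Field (1996), it has been common to learn this family from the data. Most algorithms with guarantees require the prototypes to be so close to orthogonal that a single signal determines which of them it contains. The following example lies far outside that range.

**Example 1** Choose $r=\lfloor e^{\sqrt d}\rfloor$ random unit vectors in $\mathbb R^d$. Their pairwise inner products are $O(d^{-1/4})$ with high probability. Let each signal be a sum of $d^2$ of them with random signs. A signal then has many more terms than coordinates. Nevertheless, we shall see that all $r$ vectors can be found in time polynomial in $r$.

*Dictionary learning.* We observe the $n$ columns of $Y=DX$. The dictionary $D\in\mathbb R^{d\times r}$ has unit columns $a_1,\dots,a_r$, called atoms, and each column of $X$ has $s$ non-zero entries. The coherence of $D$ is $\max_{i\ne j}|\langle a_i,a_j\rangle|$, and $\mu$ denotes an upper bound for it. A procedure *nearly recovers* $D$ if it returns $r$ vectors which, after reordering and changes of sign, satisfy $\|\hat a_i-a_i\|\le\delta$ for every $i$.

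The main theorem of Au-Yeung and Zanotti (2020) states that a clustering procedure nearly recovers $D$ from $O(r^2\log r)$ signals, with probability $1-O(r^{-2})$, provided that
$$(2s-1)\mu<1\qquad\text{and}\qquad s=O(r^{1/3}).$$
The first condition comes from the problem of decoding one signal in a known dictionary (Donoho and Elad 2003). A learner, however, has many signals. How much incoherence does learning really require?

### 1.1 Main Contributions

Put $\gamma=\log s/\log(1/\mu)$, so that $s=\mu^{-\gamma}$. The classical condition forces $\gamma\le1$.

(1) We give a procedure, free of alternating minimization, that runs in polynomial time whenever $\mu\le(s+\log r)^{-\epsilon}$ and $s\le c_\epsilon r$. Thus $\gamma$ may be any constant, and the sparsity may be linear in $r$. No upper bound on $r/d$ or $\|D\|$ is assumed. Theorem 1 in Sect. 6 is the precise statement.

(2) The procedure uses roughly $s^2r^{1+\gamma}$ signals. Under the two conditions displayed above, and for $\mu\le r^{-\epsilon}$, a finer form of the bound gives $O(r^2\log r)$. The earlier rate is therefore one point on a scale that covers every $\gamma$ (Corollary 1).

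(3) We prove a lower bound for all procedures, efficient or not. It shows that the power-law condition on $\mu$ is necessary, and that the exponent $1+\gamma$ is correct up to an additive constant (Theorem 2 and Corollary 2).

### 1.2 Model Assumptions

Fix $\delta\in[1/r,1/10]$ and put $\eta=\delta^2/40$. Let $m=2k$ be the smallest even integer with $r\mu^m\le\eta$, and set
$$t=m+2,\qquad N=r^2(s\mu)^m+rs^{k+1}.$$

- **(M1)** The signals are independent copies of $y=Dx$, and $d\le r$.
- **(M2)** The atoms have length one and coherence at most $\mu$, where $0<\mu\le1/3$.
- **(M3)** Given the support, the non-zero entries of $x$ are independent copies of a symmetric random variable $\xi$, whose law is unknown.
- **(M4)** $|\xi|\le\beta$ and $E\xi^2\ge\alpha^2>0$.
- **(M5)** $1\le s\le2^{-m-4}r$.
- **(M6)** The support $S$ of $x$ is a uniformly random subset of size $s$.

The procedure is given $r,s,\mu,\alpha,\beta,\delta$. Assumption (M3) is stronger than its counterpart in Au-Yeung and Zanotti (2020), who ask only for pairwise independent entries of mean zero and pairwise independent signals. It is the coefficient model of Novikov and White (2023). We need it because we use moments of order $t$.

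### 1.3 Related Work

The clustering method of Agarwal et al. (2014) needs $\mu=O(1/s^2)$, and the methods of Arora et al. (2014, 2015) need $\mu=O(1/(s\log d))$. In those ranges, some of them use fewer signals than we do. Novikov and White (2023) reach sparsity almost linear in $d$, which is $\gamma$ close to 2, for nearly tight frames with the restricted isometry property and $r\le d^2$.

The sum-of-squares algorithms of Barak et al. (2015) and Ma et al. (2016) allow coherent atoms and more general coefficients. Their admissible sparsity and the exponent of their running time depend on $\|D\|$, which is at least $\sqrt{r/d}$.

The closest work is that of Goyal et al. (2014) on underdetermined independent component analysis. It covers arbitrarily overcomplete matrices when all coordinates of $x$ are independent, which excludes (M6). Its cost is a polynomial in $r^m$, so it is polynomial in $r$ when $\mu\le r^{-\epsilon}$. Our cost is governed by $s^m$ instead, with an explicit exponent. Exponential lower bounds are known for component analysis in low dimension (Anderson et al. 2014), where some columns are nearly parallel. In our hard instances the coherence tends to zero.

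Several tools are borrowed. Subtracting products of lower moments is the classical idea behind cumulants. Isolating a component by a Gaussian contraction follows Barak et al. (2015) and Ma et al. (2016). Liu and Li (2022) and Diakonikolas and Kane (2024) showed how to use tensors of growing order without writing them down. The lower bound combines the limited independence of dual BCH codes (Alon et al. 1986) with moment comparison for Gaussian mixtures (Wu and Yang 2020). The ingredients we add are a substitute for cumulants under (M6) with an unknown coefficient law, and a regularized eigenvalue problem that needs no bound on $\|D\|$.

## 2 Constructing Dictionaries from Moments

After rescaling the signals, we may take $\alpha=1\le\beta$. The letters $c,C$ denote absolute constants. The letter $K$ denotes a quantity of the form $(t\beta)^{Ct}$, which may change from line to line. We use $tn_0$ signals, where
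$$n_0\ge(t\beta)^{C_0t}\,\eta^{-6}N\log r\tag{1}$$
and the absolute constant $C_0$ is chosen after all the others.

For even $j\ge2$, define the forms
$$P_j(u)=\frac1r\sum_i\langle a_i,u\rangle^j,\qquad M_j(u)=\frac1{j!}E\langle y,u\rangle^j .$$
The data give access to the $M_j$, whereas the atoms will be read from $P_t$. We first relate the two families.

Put $\theta=s/r$ and $h(z)=\theta(Ee^{z\xi}-1)$. Let $\omega_l=\theta^{-l}\Pr(\{1,\dots,l\}\subset S)$, so that $0\le\omega_l\le1$ and $\omega_1=1$. Writing $[z^j]$ for coefficient extraction, define
$$c_{l,j}=r[z^j]h^l,\qquad \lambda_j=\sum_{l\ge1}\frac{(-1)^{l-1}\omega_l}{l}c_{l,j},\qquad G_l=\sum_jc_{l,j}P_j .$$
For any sequence $G=(G_1,G_2,\dots)$, let
$$\Psi(G)=\sum_{a\ge2}\frac1{a!}\sum_{l_1,\dots,l_a\ge1}\omega_{l_1+\dots+l_a}\prod_{b=1}^a\frac{(-1)^{l_b-1}G_{l_b}}{l_b}.$$

With $h_i=h(\langle a_i,u\rangle)$, we have
$$Ee^{\langle y,u\rangle}=E\prod_{i\in S}(1+h_i/\theta)=\sum_{l\ge0}\omega_l\,[w^l]\prod_{i=1}^r(1+wh_i).$$
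As a formal series, the last product equals $\exp\sum_l(-1)^{l-1}w^lG_l(u)/l$. Taking the part $[\,\cdot\,]_j$ of degree $j$ in $u$ gives
$$M_j=\lambda_jP_j+[\Psi(G)]_j .\tag{2}$$
This holds for every even $j\ge2$ and every $s\le r$. The last term involves only $P_2,\dots,P_{j-2}$.

We also treat the $M_j$ and $P_j$ as indeterminates of weight $j$. They generate polynomial algebras $\mathcal M$ and $\mathcal P$, in which terms of weight above $t$ are discarded. Substituting (2) defines a homomorphism $\pi:\mathcal M\to\mathcal P$, and $Q$ and $\pi Q$ give the same function of $u$. We write $|Q|_1$ for the sum of the absolute values of the coefficients of $Q$.

For a form $Q$ of even degree $j$, let $\operatorname{tr}Q=EQ(g)/(j-1)!!$, where $g\sim\mathcal N(0,I_d)$. The atoms have length one, so $\operatorname{tr}P_j=1$. Algorithm 1 uses this fact to find the unknown coefficients of (2) while inverting it.

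**Algorithm 1** (Expressing $P_t$ through moments)

1. For each monomial $M_{j_1}\cdots M_{j_a}$ of weight $j\le t$, estimate its trace by the median of means of $n_0$ independent copies of
$$\frac1{(j-1)!!}\prod_{b=1}^a\frac{\langle y_b,g\rangle^{j_b}}{j_b!},$$
where $y_1,\dots,y_a$ are independent signals. The same $n_0$ groups of $t/2$ signals serve for all monomials. Extend the estimates to a linear functional $\widehat{\operatorname{tr}}$.
2. For $j=2,4,\dots,t$:
   - Put $\tilde G_l=\sum_{i<j}\tilde c_{l,i}Q_i/\tilde\lambda_i$ and $\tilde h=r^{-1}\sum_{i<j}\tilde c_{1,i}z^i$.
   - Put $Q_j=M_j-[\Psi(\tilde G)]_j\in\mathcal M$ and $\tilde\lambda_j=\widehat{\operatorname{tr}}\,Q_j$.
   - Put $\tilde c_{l,j}=r[z^j]\tilde h^l$ for $l\ge2$. Choose $\tilde c_{1,j}$ so that $\tilde\lambda_j=\sum_l(-1)^{l-1}\omega_l\tilde c_{l,j}/l$.
3. Return $F=Q_t/\tilde\lambda_t$.

A *packet* is generated from $F$ as follows. Choose a monomial $M_{j_1}\cdots M_{j_a}$ with probability proportional to the absolute value of its coefficient. Put $\kappa=\pm r|F|_1/(j_1!\cdots j_a!)$, with the sign of that coefficient. Draw $a$ fresh signals, repeat the $b$th one $j_b$ times, and shuffle uniformly to get a list $y_1,\dots,y_t$. Then $E[\kappa\,y_1\otimes\dots\otimes y_t]$ is the symmetric tensor of the form $rF$.

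For a packet, write
$$v=y_1\otimes\dots\otimes y_k,\qquad w=y_{k+1}\otimes\dots\otimes y_m,\qquad y'=y_{m+1},\qquad y''=y_{m+2}.$$
Let $\hat E$ denote the average over $n_0$ independent packets. For a symmetric $d\times d$ matrix $W$, define operators on $\mathcal H=(\mathbb R^d)^{\otimes k}$ by
$$\hat T(W)=\hat E\Big[\kappa\,(y'^{T}Wy'')\frac{vw^T+wv^T}2\Big],\qquad\hat\Sigma=\hat E[vv^T],\qquad\hat B=\hat T(I)+\eta\big(I+\hat\Sigma/\tau\big),$$
where $\tau=(4k\beta^2)^k\big(s/r+(s\mu^2)^k\big)$.

**Algorithm 2** (Extracting the atoms). Repeat the following $r^{20}$ times with the same packets, and return the stored vectors.

1. Draw a probe $g\sim\mathcal N(0,I_d)$.
2. In the span of the sampled tensors $v,w$, find $\phi$ maximizing $\phi^T\hat T(gg^T)\phi$ subject to $\phi^T\hat B\phi=1$.
3. Find a unit vector $u\in\mathbb R^d$ maximizing the quadratic form $u\mapsto\phi^T\hat T(uu^T)\phi$. *Accept* $u$ if the maximum is at least $1-18\eta$.
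4. Store an accepted $u$, unless $|\langle u,u'\rangle|>3/4$ for some stored $u'$.

The procedure reports failure if some $\tilde\lambda_j$ vanishes or if $\hat B$ is not positive definite.

## 3 Calibrating to the Data Generating Process

We use Khintchine's inequality in the following form. For vectors $u_i$ and independent signs $\varepsilon_i$,
$$E\Big\|\sum_i\varepsilon_iu_i\Big\|^{2j}\le(2j-1)!!\Big(\sum_i\|u_i\|^2\Big)^j,\qquad(2j-1)!!\le j^j.\tag{3}$$
We also use the median of means. From $n_0\ge C\log(1/p)$ copies of a variable with standard deviation $\sigma$, its error is at most $C\sigma\sqrt{\log(1/p)/n_0}$ with probability $1-p$ (Lugosi and Mendelson 2019, Theorem 2).

Put $\zeta=C\sqrt{t\log r/n_0}$. If $m=2$, then $s^k\le\sqrt N$. If $m\ge4$, minimality of $m$ gives $\mu^k\ge\mu^{m-2}>\eta/r$, so $s^k\le r(s\mu)^k/\eta\le\sqrt N/\eta$. Hence (1) ensures that, for each $K$ appearing below,
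$$K\zeta\big(s^k+r(s\mu)^k\big)\le\eta^2.\tag{4}$$

**Proposition 1** *With probability at least $1-r^{-2}$, the output of Algorithm 1 satisfies*
$$|F|_1\le K/s,\qquad|\pi F-P_t|_1\le Ks^k\zeta .$$

*Proof* **The true coefficients.** We have $c_{1,j}=sE\xi^j/j!\ge s/j!$. By Hölder's inequality, $\prod_bE\xi^{j_b}\le E\xi^j$ whenever $\sum_bj_b=j$. Therefore, for $j\le t$,
$$0\le c_{l,j}\le\theta^{l-1}l^jc_{1,j}\le(\theta2^t)^{l-1}c_{1,j}\le4^{1-l}c_{1,j},$$
where the last step is (M5). It follows that
$$\lambda_j\ge\tfrac56c_{1,j}\ge\frac{5s}{6\,j!},\qquad\sum_lc_{l,j}\le1.6\,\lambda_j.\tag{5}$$

**Norms.** Let $R=1/(20t\beta\sqrt s)$. Give $\mathcal P$ and $\mathbb R[z]$ the weighted $\ell_1$ norm in which a monomial of weight $j$ has norm $R^j$. On $\mathcal M$, use $10^{-j}$ instead. These norms are submultiplicative. For a sequence, put $\|G\|=\sum_l\|G_l\|$.

If $R$ is temporarily replaced by $1/(2\beta\sqrt s)$, then $\|h\|\le1/(4r)$ and $\|G\|\le1/3$. In that case (2) gives $\|\pi M_j\|\le e^{1/3}-1<1$. Returning to $R$ multiplies the norm in weight $j$ by at most $10^{-j}$. Thus $\pi$ does not increase norms, and $r\|h\|\le\|G\|\le0.01$.

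Telescoping the products in $\Psi$, and using $e^{0.04}-1<0.05$, gives
$$\|\Psi(H)-\Psi(H')\|\le0.05\,\|H-H'\|\quad\text{whenever }\|H\|,\|H'\|\le0.04.\tag{6}$$
By (5), $\lambda_jR^j\ge s^{-k}/K$ for $j\le t$. Hence (4) yields
$$\zeta\le\lambda_jR^j/100\le0.01.\tag{7}$$

**Traces.** By Hölder's inequality, every monomial of $\mathcal P$ has trace in $[0,1]$. By Hölder's inequality and (3), the variable in Step 1 has second moment at most $E\langle y,g\rangle^{2j}\le(j^2\beta^2s)^j$. There are at most $2^t$ monomials. So, with probability at least $1-r^{-2}$,
$$R^j\,|\widehat{\operatorname{tr}}\,Q-\operatorname{tr}Q|\le\zeta\|Q\|\quad\text{for all }Q\in\mathcal M\text{ homogeneous of weight }j\le t.\tag{8}$$

**Induction.** Assume (8). We prove the following by induction on $j$, with $i$ running over $2,4,\dots,j$.

- (a) $\sum_i\|Q_i\|\le0.02$.
- (b) $\sum_i\|\pi Q_i-\lambda_iP_i\|\le\zeta$.
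- (c) $\sum_i|\tilde\lambda_i-\lambda_i|R^i\le2\zeta$.
- (d) $\sum_{i,l}|\tilde c_{l,i}-c_{l,i}|R^i\le4\zeta$.
- (e) $\tilde\lambda_i\ge0.98\lambda_i$ and $\sum_l|\tilde c_{l,i}|\le2\tilde\lambda_i$ for each $i$.

These statements are empty for $j=0$. Suppose they hold for $j-2$, and take $\tilde G,\tilde h$ from stage $j$ of the algorithm. Let $G^-,h^-$ be the parts of $G,h$ of weight less than $j$. For every $i\le j$,
$$Q_i=M_i-[\Psi(\tilde G)]_i,\qquad\pi Q_i-\lambda_iP_i=[\Psi(G^-)-\Psi(\pi\tilde G)]_i .$$

The hypotheses (a) and (e) give $\|\tilde G\|\le0.04$. By (6), $\sum_i\|Q_i\|\le1/99+0.002$, which proves (a). Next,
$$\pi\tilde G_l-G^-_l=\sum_{i<j}\Big(\frac{\tilde c_{l,i}}{\tilde\lambda_i}(\pi Q_i-\tilde\lambda_iP_i)+(\tilde c_{l,i}-c_{l,i})P_i\Big).$$
Thus $\|\pi\tilde G-G^-\|\le2\cdot3\zeta+4\zeta=10\zeta$, and (6) proves (b). Statement (c) follows from (a), (b), (8) and
$$\tilde\lambda_i-\lambda_i=(\widehat{\operatorname{tr}}-\operatorname{tr})Q_i+\operatorname{tr}(\pi Q_i-\lambda_iP_i).$$

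By hypothesis, $r\|\tilde h-h^-\|\le4\zeta$, so both polynomials have norm at most $0.05$. The terms of (d) with $l\ge2$ therefore sum to at most
$$\sum_{l\ge2}r\|\tilde h^l-(h^-)^l\|\le4\zeta\sum_{l\ge2}l\,(0.05)^{l-1}\le\zeta .$$
By (c) and the definition of $\tilde c_{1,i}$, the terms with $l=1$ sum to at most $3\zeta$. This proves (d). Finally, (e) follows from (c), (d), (5) and (7).

At $j=t$ we obtain $|F|_1\le10^t/\tilde\lambda_t\le K/s$ and $|\pi F-P_t|_1\le3\zeta/(\tilde\lambda_tR^t)\le Ks^k\zeta$. □

## 4 Probabilistic Bounds

From now on, we condition on an output $F$ that satisfies Proposition 1. Put
$$b_i=a_i^{\otimes k},\qquad T(W)=\sum_i(a_i^TWa_i)\,b_ib_i^T,\qquad\Sigma=E[vv^T]=E[ww^T],\qquad B_0=I+\Sigma/\tau .$$
Since $\|D\|$ is unrestricted, $\hat T(W)$ may fluctuate widely in some directions. We therefore measure its error relative to $B_0$. The next lemma shows that this costs little in the directions of the atoms.

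**Lemma 1** *For every $i$, we have $b_i^TB_0b_i\le2$ and $b_i^TT(I)b_i\le1+\eta$.*

*Proof* Each factor of $v$ is distributed as a signal, so Hölder's inequality gives $b_i^T\Sigma b_i\le E\langle y,a_i\rangle^m$. Write $\langle y,a_i\rangle=x_i+\sum_{j\ne i}x_j\langle a_j,a_i\rangle$. By (3), this moment is at most $2^m\big(\beta^ms/r+k^k(\beta^2s\mu^2)^k\big)\le\tau$. Also, $b_i^TT(I)b_i=\sum_j\langle a_i,a_j\rangle^m\le1+r\mu^m$. □

**Lemma 2** (Matrix Bernstein inequality; Tropp 2015, Corollary 6.2.1) *Let $Z$ be a random $p\times p$ matrix such that $\|Z\|$, $\|EZZ^T\|$ and $\|EZ^TZ\|$ are at most $V$. For $0<\epsilon\le1$, the mean of $n_0$ independent copies is within $\epsilon$ of $EZ$ in operator norm, except with probability $2p\exp(-n_0\epsilon^2/4V)$.*

**Proposition 2** *With probability $1-O(r^{-2})$, for all $\phi\in\mathcal H$,*
$$|\phi^T(\hat\Sigma-\Sigma)\phi|\le\eta^2\tau\,\phi^TB_0\phi,\qquad|\phi^T(\hat T(W)-T(W))\phi|\le\eta^2\,\phi^TB_0\phi .$$
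*Here $W$ may be $I$, or $uu^T$ for any unit vector $u$, or $gg^T/\log r$ for any probe $g$ drawn by Algorithm 2.*

*Proof* Let $L=C_1t\log(rt\beta)$ for a large absolute constant $C_1$. Put
$$\rho=\beta^2s(1+4\mu L),\qquad\epsilon_1=\frac{\eta^2\log r}{4L}.$$
We have $L\le2C_1t^2\beta\log r$ and $\mu\log r\le m\mu\log(1/\mu)\le m$. Consequently $\epsilon_1\ge\eta^2/K$, and $\rho^j\le Ks^j$ for $j\le t$.

**Tails.** Condition on the support and magnitudes of $x$. Then $\|y\|^2-\|x\|^2$ is a quadratic polynomial in independent signs, with $L^2$ norm at most $\sqrt2\beta^2s\mu$. For such polynomials, the $L^q$ norm is at most $q-1$ times the $L^2$ norm when $q\ge2$ (O'Donnell 2014, Theorem 9.21). Markov's inequality with $q=L$ gives $\Pr(\|y\|^2>\rho)\le e^{-L}$.

Call a probe $g$ *regular* if
$$\max_i\langle g,a_i\rangle^2\le2L\qquad\text{and}\qquad\Pr\nolimits_y\big(\langle g,y\rangle^2>2L\|y\|^2\big)\le e^{-L/2}.$$
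By the Gaussian tail bound and Markov's inequality, a probe is irregular with probability at most $2re^{-L}+2e^{-L/2}$. We may thus condition on the probes and assume that all are regular.

It now suffices to prove the bounds with $2\epsilon_1$ in place of $\eta^2$, for $W=I$, $uu^T$ and $gg^T/(2L)$. Each of these matrices satisfies $|a_i^TWa_j|\le1$ for all $i,j$.

**Bias.** The symmetric tensor of a monomial of weight $t$ in $\mathcal P$ has the form $E[a_{i_1}\otimes\dots\otimes a_{i_t}]$. The indices are obtained by drawing one uniform index for each factor, repeating it, and shuffling. In particular, each $i_b$ is uniformly distributed.

Let $p$ be the tensor product of the first $k$ atoms in this list, and $p'$ that of the next $k$. For any possible value $p_0$ of $p$, Hölder's inequality gives
$$E|\langle p,p_0\rangle|\le\max_j\frac1r\sum_i|\langle a_i,a_j\rangle|^k\le\frac1r+\mu^k .$$
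The non-zero eigenvalues of $E[pp^T]$ are those of the matrix with entries $\langle p_0,p_1\rangle\Pr(p=p_1)$. We have just bounded the absolute row sums of this matrix, so $\|E[pp^T]\|\le1/r+\mu^k$. By Cauchy–Schwarz, the same bound holds for $\|E[(a_{i_{t-1}}^TWa_{i_t})pp'^T]\|$.

The operator $E\hat T(W)-T(W)$ is a combination of such terms, with the coefficients of $r(\pi F-P_t)$. Proposition 1 and (4) give
$$\|E\hat T(W)-T(W)\|\le K\zeta s^k(1+r\mu^k)\le\epsilon_1.\tag{9}$$

**Fluctuation.** Put $\bar v=B_0^{-1/2}v$ and $\bar w=B_0^{-1/2}w$, so that $E[\bar v\bar v^T]=E[\bar w\bar w^T]\preceq\tau I$. Let $Z$ be one of the $r^{20}+3$ random matrices
$$\kappa(y'^TWy'')\,\bar v\bar w^T\quad\big(W=I\text{ or }gg^T/(2L)\big),\qquad\kappa(\bar v\otimes y')(\bar w\otimes y'')^T,\qquad\bar v\bar v^T/\tau .$$
Let $Z'=Z$ if every signal in the packet satisfies $\|y\|^2\le\rho$ and, when a probe is involved, $\langle g,y\rangle^2\le2L\|y\|^2$. Otherwise let $Z'=0$.

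Since $\|y\|\le\beta s$ always, $\|Z\|\le(t\beta r)^{Ct}$ with $C$ independent of $C_1$. Using $\delta\ge1/r$ and taking $C_1$ large, we get
$$E\|Z-Z'\|\le(t\beta r)^{Ct}\cdot2te^{-L/2}\le\epsilon_1r^{-23}/4 .$$
By Markov's inequality, $\hat E\|Z-Z'\|\le\epsilon_1/4$ except with probability $r^{-23}$.

Recall that $|\kappa|\le Kr/s$. For the first two types of $Z$, we have $\|Z'\|\le K(r/s)\rho^{k+1}\le KN$ and
$$\|EZ'Z'^T\|,\ \|EZ'^TZ'\|\ \le\ K(r/s)^2\rho^{k+2}\tau\ \le\ Kr^2s^k\big(s/r+s^k\mu^m\big)=KN .$$
For the second type, this uses $y'y'^T\preceq\rho I$ and $y''y''^T\preceq\rho I$. For the third type, all three norms are at most $\rho^k/\tau\le KN$.

The matrices have size at most $r^t$. By Lemma 2 and (1), $\|\hat EZ'-EZ'\|\le\epsilon_1/2$ except with probability $r^{-23}$. A union bound gives $\|\hat EZ-EZ\|\le\epsilon_1$ for all the matrices $Z$ at once.

Evaluate these bounds on $B_0^{1/2}\phi$, or on $B_0^{1/2}\phi\otimes u$ for the second type. Together with (9) and $B_0\succeq I$, this proves the proposition. □

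## 5 Acceptance Threshold

We now justify the threshold $1-18\eta$ in Algorithm 2.

**Definition 1** A probe $g$ *favors* $a_i$ if $\langle g,a_i\rangle^2\ge\log r$ and $\langle g,a_j\rangle^2\le\frac12\langle g,a_i\rangle^2$ for all $j\ne i$.

**Proposition 3** *Suppose that the conclusion of Proposition 2 holds. Then every accepted vector is within $\delta$ of some $\pm a_j$. A probe that favors $a_i$ produces an accepted vector within $\delta$ of $\pm a_i$.*

*Proof* Since $\eta^2+\eta^3\le\eta/2$, Proposition 2 gives
$$T(I)+\tfrac\eta2B_0\preceq\hat B\preceq T(I)+\tfrac{3\eta}2B_0 .$$
In particular, $\hat B$ is positive definite. Let $\phi^T\hat B\phi=1$ and put $p_j=\langle\phi,b_j\rangle^2$. Then $\phi^TB_0\phi\le2/\eta$. For each $W$ in Proposition 2, it follows that
$$\sum_jp_j\le1,\qquad\Big|\phi^T\hat T(W)\phi-\sum_jp_j\,a_j^TWa_j\Big|\le2\eta.\tag{10}$$

If $u$ is accepted, then (10) gives $\sum_jp_j\langle u,a_j\rangle^2\ge1-20\eta$. So some $j$ has $\langle u,a_j\rangle^2\ge1-20\eta$. For the appropriate sign, $\|u\mp a_j\|^2\le40\eta=\delta^2$.

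Now let $g$ favor $a_i$. Put $W=gg^T/\log r$ and $q=a_i^TWa_i\ge1$. Lemma 1 gives $b_i^T\hat Bb_i\le1+4\eta$. Applying (10) to a multiple of $b_i$, we see that the maximum of $\phi^T\hat T(W)\phi$, over all $\phi\in\mathcal H$ with $\phi^T\hat B\phi=1$, is at least $q(1-4\eta)-2\eta>0$.

The span of the sampled tensors is invariant under $\hat B$ and $\hat T(W)$, and $\hat T(W)$ vanishes on its orthogonal complement. Hence Step 2 finds this maximum. For the maximizer, (10) gives
$$q\Big(p_i+\frac{1-p_i}2\Big)+2\eta\ge q(1-4\eta)-2\eta ,$$
so $p_i\ge1-16\eta$.

By (10) with $W=a_ia_i^T$, the maximum in Step 3 is at least $1-18\eta$. Its maximizer $u$ is therefore accepted, and
$$\langle u,a_i\rangle^2\ge1-20\eta-\sum_{j\ne i}p_j\ge1-36\eta .$$
If $u$ were within $\delta$ of $\pm a_j$ with $j\ne i$, we would have $|\langle u,a_i\rangle|\le\mu+\delta<1/2$. So $u$ is within $\delta$ of $\pm a_i$. □

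## 6 Proof of the Main Theorem

Running time is measured in arithmetic operations and symmetric eigenvalue computations.

**Theorem 1** *There is an absolute constant $C$ with the following property. Assume* (M1)–(M6), *where $m$ is the smallest even integer with $r\mu^m\le\delta^2/40$. If*
$$n\ \ge\ (m\beta/\alpha)^{Cm}\,\delta^{-12}\Big(r^2(s\mu)^m+r\,s^{m/2+1}\Big)\log r,$$
*then Algorithms 1 and 2 nearly recover $D$ with probability $1-O(r^{-2})$. The running time is bounded by a fixed polynomial in $n$.*

*Plan of the Proof* The preceding sections show that no false atom is accepted and that every favored atom is found. It remains to show that every atom is favored, that duplicates are removed, and that the tensors need not be written down.

*Proof* Take $n_0=\lfloor n/t\rfloor$, which satisfies (1). The conclusions of Propositions 1–3 then hold with probability $1-O(r^{-2})$.

Fix $i$ and write a probe as $g=\chi a_i+g^\perp$, where $g^\perp$ is orthogonal to $a_i$ and independent of $\chi$. With probability at least $1-2/r$, we have $|\langle g^\perp,a_j\rangle|\le2\sqrt{\log r}$ for all $j$. With probability at least $cr^{-18}/\sqrt{\log r}$, we have $|\chi|\ge6\sqrt{\log r}$. If both events occur, then $|\langle g,a_j\rangle|\le\frac23|\chi|$ for $j\ne i$, so $g$ favors $a_i$. Hence the probability that some atom is favored by none of the $r^{20}$ probes is at most $r\exp(-cr^2/\sqrt{\log r})=O(r^{-2})$.

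Two accepted vectors near the same atom have absolute inner product at least $1-2\delta^2>3/4$. Near different atoms, it is at most $\mu+2\delta<3/4$. So Step 4 stores exactly one vector for each atom.

Algorithm 1 works with polynomials having at most $2^t\le r$ monomials, and $\Psi$ is computed by expanding an exponential in one auxiliary variable. In Algorithm 2, the inner product of two sampled tensors is a product of $k$ inner products in $\mathbb R^d$. Through their Gram matrix, Step 2 becomes an eigenvalue problem of size at most $2n_0$. Step 3 is an eigenvalue problem of size $d$. Since $d\le r\le n$, the total time is polynomial in $n$. □

**Corollary 1** *Fix $\delta$, $\beta/\alpha$ and $\epsilon\in(0,1]$, and let $r$ be large. Assume* (M1)–(M4) *and* (M6).

(i) *Under* (M5), *it suffices to have $m^{O(m)}s^2(r/\eta)^{1+\gamma}\log r$ signals.*

(ii) *If $\mu\le(s+\log r)^{-\epsilon}$ and $s\le c_\epsilon r$, then $r^{O(1/\epsilon)}$ signals and time suffice.*

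(iii) *If $(2s-1)\mu<1$ and $s=O(r^{1/3})$, then $m^{O(m)}r^2\log r$ signals suffice. This is $O(r^2\log r)$ when $\mu\le r^{-\epsilon}$, and in particular when $s\ge r^\epsilon$.*

*Proof* We have $m<2+\log(r/\eta)/\log(1/\mu)$ and $N\le2rs^m$. This gives (i).

In (ii), $m\le\log r$ and $m\log(s+\log r)=O(\epsilon^{-1}\log r)$, so $(ms)^m=r^{O(1/\epsilon)}$. If $s\le\sqrt r$, then (M5) holds because $2^m=r^{o(1)}$. If $s>\sqrt r$, then $m=O(1/\epsilon)$, and (M5) holds for a suitable $c_\epsilon>0$.

In (iii), $\mu\le1/3$ gives $2^m=O(r^{0.64})$, so (M5) holds. Also $r^2(s\mu)^m\le r^2$. If $m\le4$, then $s^{k+1}\le s^3=O(r)$. If $m\ge6$, then $k+1\le m-2$, so $s^{k+1}\le\mu^{-(m-2)}<r/\eta$. Thus $N=O(r^2)$. □

Example 1 is covered by (ii) with $\epsilon=1/9$.

## 7 Necessity of the Coherence Condition

In this section $\ell=\log r$, and the letters $k$ and $t$ are defined afresh.

**Theorem 2** *Let $r$ be sufficiently large. Let $d$ be a power of two with $\ell^5\le d\le r^{1/3}$, and let $d\ell^7\le s\le r$. Put*
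$$k=\Big\lfloor\frac{\log r}{\log d}\Big\rfloor-2,\qquad n_*=\Big(\frac{s^2}{d\,\ell^{11}}\Big)^k .$$
*There are two $d\times r$ dictionaries of coherence at most $\ell/\sqrt d$, and a symmetric law for $\xi$ on $[-2,-1]\cup[1,2]$, with the following property. Given at most $n_*$ signals generated according to* (M1), (M3) *and* (M6), *every procedure fails with probability at least $1/3$ on one of the two dictionaries.*

*Plan of the Proof* The dictionaries differ only in a small set of atoms, and the two versions of this set have the same low moments. The common atoms act as Gaussian noise, which hides the higher moments.

*Proof* Put $t=2k+2$. Note that $k\ge1$, $d^{k+2}\le r<d^{k+3}$ and $k+3\le\ell/10$. In particular, $n_*\le r^{2k}\le e^{\ell^2/5}$.

**The dictionaries.** Let $\mathcal F_j$ be the span of $x,x^3,\dots,x^{2j-1}$ over the field $\mathbb F_d$, and let $\operatorname{Tr}:\mathbb F_d\to\mathbb F_2$ be the field trace. To a polynomial $f$, associate the unit vector
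$$a_f=d^{-1/2}\big((-1)^{\operatorname{Tr}f(x)}\big)_{x\in\mathbb F_d}.$$
Weil's bound states that $|\sum_x(-1)^{\operatorname{Tr}f(x)}|\le(\deg f-1)\sqrt d$ when $\deg f$ is odd (Lidl and Niederreiter 1997, Theorem 5.38). So the vectors indexed by $\mathcal F_{k+4}$ have coherence at most $(2k+6)/\sqrt d\le\ell/\sqrt d$. Moreover, each coset of $\mathcal F_1$ gives an orthonormal basis.

Let $U=\mathcal F_k$ and $U'=\mathcal F_k+x^{2k+7}$. Choose $A\subset\mathcal F_{k+3}\setminus\mathcal F_k$ of size $r-d^k$, containing as many whole cosets of $\mathcal F_1$ as possible. Then $\sum_{f\in A}a_fa_f^T\succeq(r/2d)I$. The two dictionaries are indexed by $A\cup U$ and $A\cup U'$. No output nearly recovers both.

**Matching moments.** Let $P_j$ and $P_j'$ be the averages of $a_f^{\otimes j}$ over $U$ and $U'$. The entry of $P_j$ at $(x_1,\dots,x_j)$ vanishes unless $\sum_ix_i^e=0$ for all odd $e<2k$. The corresponding entry of $P_j'$ is the same number times $(-1)^{\operatorname{Tr}\sum_ix_i^{2k+7}}$.

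Suppose that $j\le2k$ and that these power sums vanish. By squaring, they vanish for all $1\le e\le2k$. The Vandermonde determinant then shows that each non-zero field element occurs an even number of times among the $x_i$, so the extra sign is $+1$. Therefore $P_j=P_j'$ for $j\le2k$.

In the Hilbert–Schmidt norm, all these tensors have norm at most one. For $j\ge t$,
$$\|P_j\|^2,\ \|P_j'\|^2\le d^{-k}+(\ell^2/d)^{t/2}\le\ell^td^{-k}.\tag{11}$$

**The noise.** Let $\xi=\frac32\varepsilon+\chi/(10\ell)$. Here $\varepsilon$ is a random sign, and $\chi$ is an independent standard normal variable conditioned on $|\chi|\le5\ell$. We remove this conditioning for the atoms in $A$. Doing so changes the law of $n\le n_*$ signals by at most $2n_*se^{-12\ell^2}=o(1)$ in total variation.

For each signal, reveal to the procedure the set $S\cap A$ and the signs $\varepsilon$ on it. This information has the same law for both dictionaries. Put
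$$J=s-|S\cap A|,\qquad J_0=\frac{6s}{d\ell^5},\qquad\sigma^2=\frac{s}{400\,d\ell^2},$$
so that $J_0/\sigma^2=2400/\ell^3$. Call the revealed information *good* if $J\le J_0$ and $\sum_{f\in S\cap A}a_fa_f^T\succeq(s/4d)I$.

Since $J_0\ge6EJ$ and $J_0\ge6\ell^2$, the bound $\Pr(J\ge j)\le(eEJ/j)^j$ gives $\Pr(J>J_0)\le e^{-\ell^2}$. For the second requirement we use the matrix Chernoff bound (Tropp 2011, Theorem 2.2). If positive semidefinite $d\times d$ matrices of norm at most one are sampled without replacement, and the expected sum is $\succeq\lambda I$, then the sum is $\succeq\lambda I/2$ except with probability $de^{-\lambda/8}$. Taking $\lambda=s/2d$, we find that the information is good except with probability $2e^{-\ell^2}$.

Condition on good information, and subtract the known part of the signal. What remains is the contribution $V$ of the atoms in $U$, or $V'$ of those in $U'$, plus an independent centered Gaussian vector with covariance $\succeq\sigma^2I$. Adding independent noise cannot increase Hellinger distance, so we may take this covariance to be $\sigma^2I$.

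Let $p,p'$ be the two resulting densities, and let $p_0$ be the density of $\mathcal N(0,\sigma^2I)$. Jensen's inequality gives $p\ge p_0\exp(-E\|V\|^2/2\sigma^2)\ge p_0/2$. For independent $V,V'$, we have $\int pp'/p_0=E\exp(\langle V,V'\rangle/\sigma^2)$, and similarly for $p^2$ and $p'^2$. Expanding the exponentials gives
$$\int(\sqrt p-\sqrt{p'})^2\le2\int\frac{(p-p')^2}{p_0}=2\sum_j\frac{\Delta_j^2}{j!\,\sigma^{2j}},\qquad\Delta_j=\|EV^{\otimes j}-EV'^{\otimes j}\|.\tag{12}$$

**Bounding the series.** Odd moments vanish, and we may assume $J\ge1$. The vector $V$ is a signal of sparsity $J$ from a dictionary of $d^k$ atoms, so (2) applies to it. With $\varphi(z)=Ee^{z\xi}$, its coefficients satisfy $c_{l,i}\le J[z^i](\varphi-1)^l$.

Define $\psi_i\ge0$ by $\sum_i\psi_iz^i=\sum_l(\varphi-1)^l/l=-\log(2-\varphi)$. In (2), the coefficient of a monomial with $a$ factors is then at most $J^a$ times its coefficient in $\exp\sum_i\psi_iP_i$, in absolute value. In weight $j$, the latter coefficients sum to $[z^j](2-\varphi)^{-1}$. This is at most $2\cdot4^j$, because $\varphi(1/4)\le\cosh(1/2)$.

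A monomial can differ between $U$ and $U'$ only if it has a factor of weight at least $t$. It then has at most $1+(j-t)/2$ factors. Symmetrization does not increase the Hilbert–Schmidt norm. So $\Delta_j=0$ for $j<t$, and for $j\ge t$, (11) gives
$$\Delta_j\le j!\,4^{j+1}J_0^{1+(j-t)/2}\,\ell^{t/2}d^{-k/2}.$$
Using $j!\le j^j$ and $t\le4k$, we obtain, for large $r$,
$$\sum_{t\le j\le\ell^2}\frac{\Delta_j^2}{j!\,\sigma^{2j}}\le\frac{16\,\ell^t}{d^kJ_0^{2k}}\sum_{j\ge t}\Big(\frac{38400}{\ell}\Big)^j\le32\cdot38400^{4k}\Big(\frac{d\ell^{10}}{s^2}\Big)^k\le\frac1{100\,n_*}.$$
For even $j>\ell^2$, inequality (3) gives $\Delta_j\le2(2jJ_0)^{j/2}$. These terms contribute at most $4\sum_{j>\ell^2}(2eJ_0/\sigma^2)^j\le e^{-\ell^2}$.

By (12), the squared Hellinger distance for one signal, together with its revealed information, is at most $1/(50n_*)+6e^{-\ell^2}$. Squared Hellinger distance is subadditive over independent signals, and its square root bounds total variation. The laws of the two samples are therefore within $\sqrt{1/50}+o(1)<1/3$ in total variation. The two success probabilities sum to less than $4/3$, which proves the theorem. □

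Let $n(r,s,\mu)$ be the least number of signals from which some procedure nearly recovers every dictionary of coherence at most $\mu$, in every dimension $d\le r$, with probability greater than $2/3$. Here $\delta$ is fixed, and the coefficient law is arbitrary subject to (M3) and (M4) with $\alpha=1$, $\beta=2$.

**Corollary 2** *Let $r\to\infty$ with $\log s/\log\log r\to\infty$.*

(i) *If $\mu=s^{-o(1)}$, then $n(r,s,\mu)$ grows faster than every power of $r$.*

(ii) *If $s=r^{o(1)}$ and $\mu=s^{-1/\gamma}$ for a fixed $\gamma>2$, then*
$$r^{\gamma-1-o(1)}\le n(r,s,\mu)\le r^{\gamma+1+o(1)},$$
*and the upper bound is attained in polynomial time.*

*Proof* Fix $\gamma>2$, and let $d$ be the least power of two above $\ell^2s^{2/\gamma}$. Then $\ell/\sqrt d\le s^{-1/\gamma}$ and $s^2/(d\ell^{11})=d^{\gamma-1-o(1)}$. The hypotheses of Theorem 2 hold for large $r$ if $\gamma\ge7$, or if $s=r^{o(1)}$.

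We always have $d^k\ge r^{1/4}$, so $n_*\ge r^{(\gamma-1)/4-o(1)}$. Since $\gamma\ge7$ is arbitrary, (i) follows.

If $s=r^{o(1)}$, then $d^k=r^{1-o(1)}$, which gives the lower bound in (ii). In this case $m=O(\log r/\log s)$, so $m^{O(m)}=r^{o(1)}$ and (M5) holds. Corollary 1(i) gives the upper bound. □

## 8 Conclusion

With independent symmetric coefficients, learning a dictionary needs much less incoherence than decoding one signal. Once $s$ exceeds every power of $\log r$, coherence $s^{-\epsilon}$ permits polynomial-time recovery up to sparsity $c_\epsilon r$, whereas coherence $s^{-o(1)}$ does not permit even a polynomial sample size.

Three questions remain open. The exponents $\gamma-1$ and $\gamma+1$ do not meet. The factor $m^{O(m)}$ is superpolynomial when $1/\mu=(\log r)^{o(1)}$. We also do not know how far (M3) can be relaxed toward pairwise independence. The running time is a large polynomial, and no claim of practical efficiency is made.
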